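\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tilG}{\widetilde{G}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dens}{\operatorname{dens}}

\begin{document}

\noindent{\large\textbf{On runaway excitation in graph-based threshold-linear networks with global inhibition}}\\
{\it Claude. Autonomous unpublished manuscript}

\section*{Abstract}
Curto \cite{curto} attached to each directed graph $G$ an excitatory-inhibitory threshold-linear network (E-I TLN). Its fixed points match those of a generalized combinatorial threshold-linear network (gCTLN), and they are determined by the domination-free reduction $\tilG$. Unlike a gCTLN, however, an E-I TLN can have unbounded activity. We ask how fast inhibition must be to prevent this, and whether the answer can be read from $\tilG$. For every E-I TLN that corresponds to a gCTLN, Theorem~1 gives an explicit inhibitory timescale $\tau^*(G)$ below which activity is bounded in proportion to the initial state and the input. Theorem~2 shows that $\tau^*(G)$ is the exact threshold for this property when $G$ is undirected and the two families of excitatory weights are proportional. The remaining results assume uniform weights. For random directed graphs with $np^2\to\infty$ we find an asymptotically sharp threshold, of order $1/(np^2)$. We show that removing a dominated node preserves the property if the node is a source, but that passing from $G$ to $\tilG$ can change it in either direction. Finally, we construct directed graphs that tolerate any prescribed inhibitory timescale, whereas all undirected graphs fail beyond a single common timescale.

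\tableofcontents

\section{Introduction: definitions and main results}

An E-I TLN consists of $n$ excitatory neurons, wired according to a simple directed graph $G$, and one inhibitory neuron that is connected to all of them \cite{curto}. Its state $\hx=(x,x_I)\in\RR^{n+1}_{\geq0}$ evolves by
\begin{equation}\label{eq:EI}
\dot x=-x+[Ex-x_I\one+\theta\one]_+,\qquad \tau\,\dot x_I=-x_I+c\cdot x .
\end{equation}
Here $[\,\cdot\,]_+$ is the entrywise positive part, $\theta>0$ is the input, $\tau=\tau_I>0$ is the inhibitory timescale, and $c=(c_1,\ldots,c_n)$. The excitatory weights are
\[
E_{ii}=c_i,\qquad E_{ij}=a_j\ \text{ if } j\to i,\qquad E_{ij}=0\ \text{ otherwise.}
\]
The nonnegative orthant is forward invariant, and all solutions are taken to lie in it.

\begin{definition}\label{def:contained}
The network \eqref{eq:EI} is {\em contained} if there is a constant $C$ such that every solution satisfies
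\[
|\hx(t)|\leq C\,(|\hx(0)|+\theta)\quad\text{for all } t\geq0 .
\]
Otherwise it {\em runs away}. When the parameters are understood, we apply these words to $G$.
\end{definition}

By rescaling, containment does not depend on $\theta>0$. Lemma~\ref{lem:burst} will show that it is equivalent to the boundedness of all solutions at $\theta=0$.

\paragraph{Parameters.}
We assume throughout that
\[
a_j=\varepsilon_j+\delta_j,\qquad c_j=1+\delta_j,\qquad 0<\varepsilon_j<1,\qquad \delta_j>0,
\]
or equivalently $0<c_j-1<a_j<c_j$. These are exactly the E-I TLNs that correspond to gCTLNs under the mapping of \cite{curto}. The corresponding gCTLN is $\dot x=-x+[Wx+\theta\one]_+$, with
\[
W=E-\one c^{T}\leq0 .
\]
The parameters are {\em uniform} if they do not depend on $j$. In that case we write $a,c,\varepsilon,\delta$ for their common values.

A vertex $k$ {\em dominates} $j$ if $j\to k$, $k\not\to j$, and every in-neighbor of $j$ is an in-neighbor of $k$. Curto proved that deleting dominated vertices until none remain leads to a unique graph $\tilG$, and that the E-I TLNs and gCTLNs of $G$ and $\tilG$ all have matching fixed points \cite{curto}. A gCTLN always has bounded activity, since $W\leq0$. In an E-I TLN, on the other hand, each neuron excites itself with a weight $c_i>1$, and only the lagging variable $x_I$ holds it back. This suggests our question.

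\begin{quote}
{\em For which $\tau$ is the E-I TLN of a graph $G$ contained, and does $\tilG$ determine the answer?}
\end{quote}

\paragraph{Earlier work.}
Hahnloser \cite{hahnloser} showed that global inhibition can keep a threshold-linear network bounded, and that slowing it produces oscillations. For symmetric networks with a single timescale, Hahnloser, Seung and Slotine \cite{hss} characterized global stability by the strict copositivity of $I-W$. The nondivergence conditions of \cite{wersing,nozari} require either symmetric weights or control of the excitatory weights on their own, and the network \eqref{eq:EI} offers neither. Sufficient conditions for convergence are known for E-I networks with symmetric excitation \cite{seung} and for winner-take-all circuits \cite{rds}.

The closest work is that of Lienkaemper and Ocker \cite{lo}, who studied a nearly identical model. They constructed a bounded forward-invariant set for sufficiently small $\tau$, and computed the value of $\tau$ at which a clique fixed point loses stability. Our results concern all initial conditions and locate the point at which containment is actually lost. This can lie far beyond the loss of stability. For one neuron with $c=3/2$, the fixed point is unstable once $\tau>2$, but the network is contained up to $\tau\approx19.8$. In this planar case the threshold is just a discriminant condition (compare \cite{rds}). The difficulty for a general graph is that the set of active neurons keeps changing.

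\paragraph{Threshold theorems.}
Let $\ip{v}{w}=\sum_i c_iv_iw_i$ and $\Sigma=\{v\in\RR^n_{\geq0}\mid\ip vv=1\}$. Define $\tau^*(G)$ by
\begin{equation}\label{eq:taustar}
\frac1{\sqrt{\tau^*(G)}}=\max_{v\in\Sigma}\Big(c\cdot v-\sqrt{\ip{v}{(I-W)v}}\,\Big).
\end{equation}
The radicand is at least $1$, because $W\leq0$. The maximum is positive, because a vector supported on the single vertex $i$ gives the value $\sqrt{c_i}-1$.

\begin{theorem}\label{thm:suff}
Let $G$ be any directed graph. If $\tau<\tau^*(G)$, then its E-I TLN is contained. Moreover, there are constants $C,\gamma>0$ such that every solution satisfies
\[
|\hx(t)|\leq Ce^{-\gamma t}|\hx(0)|+C\theta\quad\text{for all } t\geq0.
\]
\end{theorem}

We call $G$ {\em undirected} if all of its edges are bidirectional.

\begin{theorem}\label{thm:exact}
Let $G$ be undirected, and suppose that $a_j/c_j$ does not depend on $j$. Then the E-I TLN is contained if and only if $\tau<\tau^*(G)$. For all but finitely many $\tau\geq\tau^*(G)$, it has an exponentially growing solution for every $\theta>0$.
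\end{theorem}

The main tool is an exact scalar Riccati equation, which holds no matter how neurons switch on and off (Lemma~\ref{lem:riccati}). Theorem~\ref{thm:suff} is also asymptotically exact for random directed graphs of mean degree much larger than $\sqrt n$.

\begin{theorem}\label{thm:random}
Fix uniform parameters. Let $G$ be a random directed graph on $n$ vertices in which each edge is present independently with probability $p=p(n)\in(0,1]$, and put
\[
\tau_{n,p}=\frac1{n\,(\sqrt c-\sqrt{c-ap}\,)^2}.
\]
The following statements hold with probability tending to $1$ as $n\to\infty$.
\begin{itemize}
\item[(a)] If $np^2\leq K$, then $G$ is contained for all $\tau\leq\tau_0$, where $\tau_0>0$ depends only on $a$, $c$ and $K$.
\item[(b)] If $np^2\to\infty$ and $\zeta\in(0,1)$ is fixed, then $G$ is contained for all $\tau\leq(1-\zeta)\tau_{n,p}$. For all $\tau\geq(1+\zeta)\tau_{n,p}$, the solution starting from $\hx=0$ grows exponentially.
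\end{itemize}
\end{theorem}

Thus a fixed inhibitory timescale can contain a random network in which each neuron has on the order of $\sqrt n$ excitatory inputs of fixed strength, but not a denser one.

\paragraph{Domination and directed graphs.}
For uniform parameters, let
\[
\tau_\bullet=(\sqrt c-1)^{-2}
\]
be the threshold of a single vertex. A {\em proper source} is a vertex with no incoming edges and at least one outgoing edge. It is dominated by each of its out-neighbors.

\begin{theorem}\label{thm:dom}
Fix uniform parameters.
\begin{itemize}
\item[(a)] If $j$ is a proper source, then $G$ and $G|_{[n]\setminus j}$ are contained for the same values of $\tau$. In particular, a directed acyclic graph is contained if and only if $\tau<\tau_\bullet$.
\item[(b)] For every $\tau<\tau_\bullet$, there is a graph $G$ that has an exponentially growing solution, although $\tilG$ is a single vertex and is therefore contained.
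\item[(c)] For every $\tau\leq(c-a)/c^2$, there is a graph $G$ that is contained, although $\tilG$ has an exponentially growing solution.
\end{itemize}
\end{theorem}

So neurons that are silent at every fixed point can cause a network to explode, and they can also prevent it from exploding. In the second case they act by recruiting inhibition. Our last theorem shows how far such recruitment can go. By Theorem~\ref{thm:exact}, every undirected graph with uniform parameters runs away once $\tau\geq\tau_\bullet$. Directed graphs obey no such bound.

\begin{theorem}\label{thm:slow}
Fix uniform parameters. For every $T$ there is a strongly connected, domination-free directed graph that is contained for all $\tau\leq T$.
\end{theorem}

Theorem~\ref{thm:slow} shows that $\tau^*(G)$ can be far from the true threshold of a directed graph, and we do not obtain a closed formula in that generality. We also make no claim that contained networks converge, or that the growing solutions of Theorems~\ref{thm:exact} and~\ref{thm:dom} fill an open set.

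\paragraph{Roadmap.}
Section~\ref{sec:graphs} evaluates $\tau^*(G)$ in graph-theoretic terms and deduces Theorem~\ref{thm:random} from Theorem~\ref{thm:suff}. Section~\ref{sec:threshold} proves Theorems~\ref{thm:exact} and~\ref{thm:suff}, working first with general networks that have global inhibition. Section~\ref{sec:directed} proves Theorems~\ref{thm:dom} and~\ref{thm:slow}.

\section{The threshold in terms of the graph}\label{sec:graphs}

In this section the parameters are uniform. Let $A$ be the adjacency matrix, so that $E=cI+aA$. After rescaling $v$, formula \eqref{eq:taustar} reads
\begin{equation}\label{eq:uniform}
\frac1{\sqrt{\tau^*(G)}}=\max_{v\geq0,\ |v|_2=1}\Big(\sqrt c\,|v|_1-\sqrt{c\,|v|_1^2-\delta-a\,v^TAv}\,\Big).
\end{equation}
In particular, adding vertices or edges never increases $\tau^*(G)$.

\subsection{Explosion from rest}

The square roots in these formulas come from the following computation.

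\begin{lemma}\label{lem:algebra}
Let $s,q,\tau>0$, and let $f(\lambda)=q+\lambda-s^2+s^2/(1+\tau\lambda)$. Then $f>0$ on $[0,\infty)$ if and only if $\tau^{-1/2}>s-\sqrt q$. Otherwise $f$ has a positive root.
\end{lemma}

\begin{proof}
With $\kappa=\tau^{-1/2}$ and $m=\lambda+\kappa^2$, we have
\[
f=q-(s-\kappa)^2+(m-\kappa s)^2/m .
\]
If $\kappa\geq s$, then $f$ increases from $f(0)=q>0$, and both conditions hold. If $\kappa<s$, then $f$ attains its minimum $q-(s-\kappa)^2$ at a positive value of $\lambda$, and this minimum is positive exactly when $s-\kappa<\sqrt q$. The last assertion follows from $f(0)>0$.
\end{proof}

\begin{lemma}\label{lem:rest}
Suppose every vertex of $G$ has out-degree at least $d$, and
\[
\tau^{-1/2}\leq\sqrt{cn}-\sqrt{cn-\delta-ad}.
\]
Then the solution with $\hx(0)=0$ grows exponentially.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:algebra} with $s^2=cn$ and $q=cn-\delta-ad\geq1$. It gives $\lambda>0$ with $\lambda+cn/(1+\tau\lambda)=\delta+ad$. Since $[y]_+\geq y$, the total activity $S=\sum_ix_i$ satisfies $\dot S\geq(\delta+ad)S-nx_I+n\theta$. Hence
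\[
\Phi=S-\frac{n\tau}{1+\tau\lambda}\,x_I\qquad\text{satisfies}\qquad\dot\Phi\geq\lambda\Phi+n\theta .
\]
It follows that $S\geq\Phi\geq n\theta(e^{\lambda t}-1)/\lambda$.
\end{proof}

\begin{corollary}
All directed graphs on $n$ vertices are contained if and only if
\[
\tau^{-1/2}>\sqrt{cn}-\sqrt{1+(c-a)(n-1)}.
\]
When this inequality fails, the complete graph explodes from rest.
\end{corollary}

\begin{proof}
In \eqref{eq:uniform}, put $s=|v|_1\in[1,\sqrt n]$. Since $v^TAv\leq s^2-1$, the quantity being maximized is at most $\sqrt c\,s-\sqrt{(c-a)s^2+\varepsilon}$. This increases with $s$, and at $s=\sqrt n$ it equals the stated bound. Now use Theorem~\ref{thm:suff}, and Lemma~\ref{lem:rest} with $d=n-1$.
\end{proof}

For example, take $\varepsilon=1/4$ and $\delta=1/2$, together with the timescale $\tau=0.2$ that was found adequate for the small examples of \cite{curto}. Every graph on at most $39$ vertices is then contained, and the complete graph on $40$ vertices is not.

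\subsection{Which subgraphs matter?}

Let $e(\sigma)$ be the number of directed edges of $G|_\sigma$, and put
\[
\dens(G)=\max_{\emptyset\neq\sigma\subseteq[n]}\frac{e(\sigma)^2}{|\sigma|^3}.
\]
A subgraph with $k$ vertices and mean out-degree $d$ contributes $d^2/k$. Up to a logarithm, this quantity determines $\tau^*(G)$, and hence the true threshold of an undirected graph.

\begin{proposition}
There is a constant $C=C(a,c)$ such that
\[
C^{-1}\big(1+\dens(G)\big)\leq\frac1{\tau^*(G)}\leq C\big(1+\dens(G)(1+\log n)\big).
\]
\end{proposition}

\begin{proof}
Rationalizing \eqref{eq:uniform} shows that $\tau^*(G)^{-1/2}$ lies between $1/(2\sqrt c)$ and $1/\sqrt c$ times the maximum of $(\delta+a\,v^TAv)/|v|_1$. The lower bound follows by testing a coordinate vector and the vectors $\one_\sigma/\sqrt{|\sigma|}$.

For the upper bound, label the vertices so that $v_1\geq\cdots\geq v_n$. Set $v_{n+1}=0$ and write $v=\sum_kd_k\one_{[k]}$, where $d_k=v_k-v_{k+1}\geq0$. For $k\leq\ell$, split $[\ell]$ into at most $2\ell/k$ parts of size at most $k$. An edge with one end in $[k]$ and the other in $[\ell]$ lies in the union of $[k]$ and one part. So there are at most $(2\ell/k)(2k)^{3/2}\sqrt{\dens(G)}\leq6\ell\sqrt{k\dens(G)}$ such edges, and
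\[
v^TAv\leq12\sqrt{\dens(G)}\,\Big(\sum_\ell\ell\,d_\ell\Big)\Big(\sum_k\sqrt k\,d_k\Big).
\]
The first sum is $|v|_1$. The second is $\sum_k(\sqrt k-\sqrt{k-1})v_k\leq\sum_kv_k/\sqrt k\leq\sqrt{1+\log n}$.
\end{proof}

\subsection{Random directed graphs}

We use the following standard estimate \cite[Theorem 4.4.5]{vershynin}. If a $k\times k$ matrix has independent mean-zero entries with subgaussian norm at most $\psi$, then its operator norm is at most $C\psi(2\sqrt k+t)$ with probability at least $1-2e^{-t^2}$. Here $C$ is absolute, and the subgaussian norm of $X$ is $\inf\{h>0\mid\mathbb E\,e^{X^2/h^2}\leq2\}$. A Bernoulli($p$) variable has norm $1/\sqrt{\log(1+1/p)}$, and centering multiplies this by at most $2$. The splitting into blocks below is a familiar device from compressed sensing; see \cite{pv}.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Constants $C$ may depend on $a$ and $c$. Let $B=A-\mathbb EA$ and $\omega=\sqrt{\log n/\log(1+1/p)}$. For each $k$, apply the estimate with $t=2\sqrt{k\log n}$ to each of the at most $n^{2k}$ submatrices of $B$ of size $k\times k$. With probability tending to $1$, all of them have norm at most $C\omega\sqrt k$, simultaneously for all $k$.

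Let $v\geq0$ have $|v|_2=1$ and $|v|_1=s$, and take $k=\lceil s^2\rceil\leq\min(n,2s^2)$. Sort the entries of $v$ in decreasing order and cut them into consecutive blocks $v^{(1)},v^{(2)},\ldots$ of size $k$, the last possibly shorter. Since $|v^{(j+1)}|_2\leq|v^{(j)}|_1/\sqrt k$, we have $\sum_j|v^{(j)}|_2\leq2$. Therefore
\[
v^TAv\leq ps^2+v^TBv\leq ps^2+C\omega s .
\]
Put $b=\sqrt{c-ap}\geq\sqrt{c-a}$. The radicand in \eqref{eq:uniform} is nonnegative and at least $b^2s^2-C(1+\omega)s$, so its square root is at least $bs-C(1+\omega)/b$. As $s\leq\sqrt n$, we obtain
\[
\tau^*(G)^{-1/2}\leq\tau_{n,p}^{-1/2}+C(1+\omega),\qquad\text{where}\quad\tau_{n,p}^{-1/2}=\frac{ap\sqrt n}{\sqrt c+b}.
\]
Now $\omega\leq2$ when $p\leq n^{-1/4}$, and $\omega\leq\sqrt{\log_2n}$ always. So the right side of the inequality is bounded in case (a), and it is $(1+o(1))\tau_{n,p}^{-1/2}$ in case (b). Theorem~\ref{thm:suff} gives both containment statements.

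In case (b) we have $np\geq\sqrt n$ for large $n$. By Chernoff's bound, the minimum out-degree is $d=(1+o(1))np$ with probability tending to $1$. Then
\[
\sqrt{cn}-\sqrt{cn-\delta-ad}=\frac{\delta+ad}{\sqrt{cn}+\sqrt{cn-\delta-ad}}=(1+o(1))\,\tau_{n,p}^{-1/2},
\]
and Lemma~\ref{lem:rest} completes the proof.
\end{proof}

\section{Proofs of threshold theorems}\label{sec:threshold}

\subsection{Bursts in general networks with global inhibition}

Until Section~\ref{sec:application}, no graph is involved. We consider \eqref{eq:EI} for any positive vector $c$ and any real matrix $E$ with
\[
E_{ij}\leq c_j\quad\text{for all } i,j .
\]
Thus $(Ex)_i\leq c\cdot x$ whenever $x\geq0$. The {\em undriven} network is \eqref{eq:EI} with $\theta=0$. In it, neuron $i$ is {\em on} if $(Ex)_i>x_I$, and {\em off} otherwise.

\begin{definition}
An {\em endless burst} is a solution of the undriven network for which, at every time $t\geq0$, at least one excitatory neuron is on.
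\end{definition}

\begin{lemma}\label{lem:off}
If all excitatory neurons of the undriven network are off at some time, then they remain off, and $\hx(t)\to0$.
\end{lemma}

\begin{proof}
Say the time is $0$, and put $X=x(0)$. Let $Z$ solve $\dot Z=Z+(c\cdot X-Z)/\tau$ with $Z(0)=x_I(0)$. We have $\dot Z\geq0$ whenever $0\leq Z\leq c\cdot X$, so
\[
Z(t)\geq\min(Z(0),\,c\cdot X)\geq\max_i(EX)_i .
\]
Hence $e^{-t}(X,Z(t))$ solves the undriven equations with all neurons off. By uniqueness it equals $\hx(t)$. Thus $x\to0$, and the equation for $x_I$ then gives $x_I\to0$.
\end{proof}

\begin{lemma}\label{lem:burst}
The following are equivalent.
\begin{itemize}
\item[(i)] The network is contained.
\item[(ii)] Every solution of the undriven network is bounded.
\item[(iii)] There is no endless burst.
\item[(iv)] There are $C,\gamma>0$ with $|\hx(t)|\leq Ce^{-\gamma t}|\hx(0)|+C\theta$ for every solution and all $t\geq0$.
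\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). If $\hx$ is a solution with input $\theta$ and $\alpha>0$, then $\alpha\hx$ is a solution with input $\alpha\theta$. So the bound in Definition~\ref{def:contained} holds with one constant $C$ for all $\theta>0$. By continuous dependence it holds for $\theta=0$.

(ii)$\Rightarrow$(iii). Along an endless burst, $x_I<\max_i(Ex)_i\leq c\cdot x$, so $x_I$ is strictly increasing. If the burst is bounded, then $x_I$ has a limit $z>0$. Any solution in the $\omega$-limit set has $x_I\equiv z$, and hence $c\cdot x\equiv z$. All of its neurons are therefore off, so $\dot x=-x$. This contradicts $c\cdot x\equiv z>0$.

(iii)$\Rightarrow$(iv). By Lemma~\ref{lem:off}, every undriven solution tends to $0$. We finish with the usual argument for homogeneous systems. By continuous dependence, compactness of the unit sphere and scaling, there is $T\geq1$ such that every undriven solution has $|\hx(t)|\leq|\hx(0)|/2$ for some $t\in[1,T]$. The vector field is globally Lipschitz, so Gronwall's inequality gives a constant $C_1$ with the following properties on $[0,T]$. A driven solution stays within $C_1\theta$ of the undriven solution with the same initial value, and its norm is at most $C_1(|\hx(0)|+\theta)$. Iterating, each driven solution admits times $0=t_0<t_1<\cdots$, with gaps in $[1,T]$, such that $|\hx(t_k)|\leq2^{-k}|\hx(0)|+2C_1\theta$. This gives (iv).

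Finally, (iv)$\Rightarrow$(i) is immediate.
\end{proof}

\subsection{A Riccati equation for bursts}

For $\lambda\geq0$, define the quadratic form
\[
Q_\lambda(v)=(1+\lambda)\ip vv+\frac{(c\cdot v)^2}{1+\tau\lambda}-\ip v{Ev},
\]
and write $\|v\|=\sqrt{\ip vv}$. Rather than following the state $\hx$ of the undriven network, we follow
\[
r=\dot x+x=[Ex-x_I\one]_+\qquad\text{and}\qquad r_I=\dot x_I+x_I .
\]
The advantage is that $r$ vanishes on the neurons that are off, so the rectification leaves no error term in the derivative of $\|r\|^2$.

\begin{lemma}\label{lem:riccati}
Consider an undriven solution on a time interval where $r\neq0$. Put
\[
v=\frac r{\|r\|}\in\Sigma,\qquad w=\frac{r_I}{\|r\|},\qquad\lambda=(c\cdot v)\,w-\frac1\tau .
\]
Then $w>0$, $\lambda\geq0$, and
\[
\dot w=Q_\lambda(v)\,w .
\]
\end{lemma}

\begin{proof}
Since $(Ex)_i\leq c\cdot x$ and some neuron is on,
\[
0<\max_ir_i\leq c\cdot x-x_I=\tau\dot x_I\leq\tau r_I .
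\]
So $w>0$, and $\|r\|^2\leq(\max_ir_i)(c\cdot r)\leq\tau r_I\,(c\cdot r)$. Dividing by $\tau\|r\|^2$ gives $\lambda\geq0$.

Let $y=Ex-x_I\one$. The undriven equations give
\[
\dot y=-y+Er-r_I\one,\qquad\tau\,\dot r_I=-r_I+c\cdot r .
\]
The function $\|r\|^2=\sum_ic_i[y_i]_+^2$ is continuously differentiable, and $\ip ry=\|r\|^2$. Hence
\[
\frac12\frac d{dt}\|r\|^2=\ip r{\dot y}=-\|r\|^2+\ip r{Er}-r_I\,(c\cdot r).
\]
Writing $s=c\cdot v$, we find
\[
\frac{\dot w}w=\frac{\dot r_I}{r_I}-\frac d{dt}\log\|r\|=\Big(-\frac1\tau+\frac s{\tau w}\Big)+\big(1-\ip v{Ev}+sw\big).
\]
Since $1+\tau\lambda=\tau sw$, the right side is $Q_\lambda(v)$.
\end{proof}

\begin{proposition}\label{prop:suff}
If $Q_\lambda(v)>0$ for all $\lambda\geq0$ and $v\in\Sigma$, then the network is contained.
\end{proposition}

\begin{proof}
The ratio $Q_\lambda(v)/(\lambda+1/\tau)$ is positive and continuous on $[0,\infty)\times\Sigma$, and it tends to $1$ uniformly in $v$ as $\lambda\to\infty$. It is therefore bounded below by some $\gamma>0$. Along an endless burst, Lemma~\ref{lem:riccati} would give a positive function $w$ on $[0,\infty)$ with
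\[
\dot w\geq\gamma\,\big(\min_{v\in\Sigma}c\cdot v\big)\,w^2 .
\]
No such function exists, since $1/w$ would become negative. Now apply Lemma~\ref{lem:burst}.
\end{proof}

\subsection{Growing rays}

A {\em ray} is a pair $(\lambda,v)$ with $\lambda>0$, $v\geq0$, and
\begin{equation}\label{eq:ray}
(1+\lambda)v=[Ev-\one]_+,\qquad c\cdot v=1+\tau\lambda .
\end{equation}
It is {\em strict} if $(Ev)_k\neq1$ for every $k$. A ray with full support is always strict.

\begin{lemma}\label{lem:ray}
A network with a ray runs away. A network with a strict ray has an exponentially growing solution for every $\theta>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:ray}, $e^{\lambda t}(v,1)$ is an unbounded undriven solution, so the network runs away by Lemma~\ref{lem:burst}. Suppose the ray is strict, and let $\sigma$ be the support of $v$. In \eqref{eq:EI}, set $x_k=0$ for $k\notin\sigma$ and drop the rectification for $k\in\sigma$. The result is a linear system with constant coefficients and constant forcing, so it has a polynomial solution $\pi(t)$. It also has the solutions $Ke^{\lambda t}(v,1)+\pi(t)$. For large $K$ and all $t\geq0$, such a solution is nonnegative, and by strictness the inputs $(Ex)_k-x_I+\theta$ are positive on $\sigma$ and negative elsewhere. It therefore solves \eqref{eq:EI}.
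\end{proof}

Under a symmetry assumption, Proposition~\ref{prop:suff} has a converse. Its first step, which extracts a nonnegative eigenvector from a failure of copositivity, adapts the argument of \cite{hss}.

\begin{proposition}\label{prop:nec}
Suppose that $c_iE_{ij}=c_jE_{ji}$ for all $i,j$. If $Q_\lambda(v)\leq0$ for some $\lambda\geq0$ and $v\in\Sigma$, then the network has a ray. For fixed $E$ and $c$, only finitely many values of $\tau$ admit a ray that is not strict.
\end{proposition}

\begin{proof}
The function $\lambda\mapsto\min_\Sigma Q_\lambda$ is continuous. It is at least $1$ at $\lambda=0$, because $E_{ij}\leq c_j$. So it vanishes at some $\lambda>0$. For this $\lambda$, the form $Q_\lambda$ is nonnegative on the orthant and vanishes at some $v\geq0$ with $v\neq0$. Scale $v$ so that $c\cdot v=1+\tau\lambda$. By the symmetry assumption,
\[
\frac{\partial Q_\lambda}{\partial v_i}(v)=2c_i\big((1+\lambda)v_i+1-(Ev)_i\big).
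\]
Since $v$ is a minimizer, this is zero if $v_i>0$ and nonnegative if $v_i=0$. That is exactly \eqref{eq:ray}.

Now consider a non-strict ray for any value of $\tau$. Let $\sigma$ be its support, so that $(Ev)_k=1$ for some $k\notin\sigma$. With $B=E_{\sigma\sigma}-(1+\lambda)I$, we have $Bv_\sigma=\one$. Either $B$ is singular, or $\lambda$ is a zero of the rational function $E_{k\sigma}B^{-1}\one-1$, which tends to $-1$ as $\lambda\to\infty$. So $(\sigma,\lambda)$ lies in a finite set that does not depend on $\tau$. Each such pair determines $c\cdot v$. Indeed, $B$ is self-adjoint for $\ip\cdot\cdot$, so $Bu=Bu'=\one$ implies $\ip\one u=\ip{Bu'}u=\ip{u'}{Bu}=\ip{u'}\one$. Hence each pair determines $\tau=(c\cdot v-1)/\lambda$.
\end{proof}

\subsection{Application to E-I TLNs}\label{sec:application}

\begin{proof}[Proof of Theorems~\ref{thm:suff} and~\ref{thm:exact}]
An E-I TLN has $E_{ij}\leq c_j$, since $a_j<c_j$. For $v\in\Sigma$, put $s=c\cdot v$ and $q=\ip v{(I-W)v}$. Then $\ip v{Ev}=1-q+s^2$, so $Q_\lambda(v)$ is the function $f(\lambda)$ of Lemma~\ref{lem:algebra}. By that lemma, $Q_\lambda(v)>0$ on all of $[0,\infty)\times\Sigma$ if and only if $\tau<\tau^*(G)$. Theorem~\ref{thm:suff} now follows from Proposition~\ref{prop:suff} and Lemma~\ref{lem:burst}.

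If $G$ is undirected and $a_j/c_j$ is constant, then $c_iE_{ij}=c_jE_{ji}$. The rest of Theorem~\ref{thm:exact} follows from Proposition~\ref{prop:nec} and Lemma~\ref{lem:ray}.
\end{proof}

\section{Proofs of directed graph theorems}\label{sec:directed}

The parameters are uniform throughout this section.

\subsection{Normalized bursts}

Along an endless burst, $x_I>0$ for $t>0$. The vector $u=x/x_I$ satisfies
\begin{equation}\label{eq:u}
\dot u=\rho-\mu u,\qquad\text{where}\quad\rho=[Eu-\one]_+,\quad\mu=1+\frac{cS-1}\tau,\quad S=\sum_iu_i .
\end{equation}
Neuron $i$ is on exactly when $\rho_i>0$. Conversely, a nonnegative solution of \eqref{eq:u} with $\rho\neq0$ for all $t\geq0$ gives an endless burst, with $x_I=\exp\int_0^t(\mu-1)$.

For such a solution, $0<\max_i\rho_i\leq cS-1=\tau(\mu-1)$. It follows that $\dot u_i\leq\mu(\tau-u_i)-\tau$. After discarding an initial time interval, we may therefore assume that
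\begin{equation}\label{eq:bounds}
\mu>1,\qquad S>1/c,\qquad0\leq u_i\leq\tau\qquad\text{for all } i \text{ and all } t\geq0 .
\end{equation}
We then call $u$ a {\em normalized burst}. By Lemma~\ref{lem:burst}, $G$ runs away if and only if it has a normalized burst. Note that $u_i\to0$ for any neuron that is eventually always off.

\begin{lemma}\label{lem:restrict}
If $G$ has a normalized burst with $u_i\to0$ for all $i\notin\sigma$, then $G|_\sigma$ runs away.
\end{lemma}

\begin{proof}
Take a solution of \eqref{eq:u} in the $\omega$-limit set of the burst. It is supported on $\sigma$, so $\rho_i\equiv0$ for $i\notin\sigma$. It also satisfies $\mu\geq1$ and $\max_i(Eu)_i\geq1$ at all times. If $\rho=0$ at some time, then $\dot u=-\mu u$ from then on by Lemma~\ref{lem:off}, which contradicts $\max_i(Eu)_i\geq1$. So this solution gives an endless burst of $G|_\sigma$.
\end{proof}

The next lemma says that a neuron with little input is soon shut off, provided it has an out-neighbor. It is a dynamical version of the comparison between a dominated node and its dominator in \cite{curto}; such comparisons were used to study trajectories of competitive networks in \cite{thesis}. Put $\eta=\varepsilon/(2a)<1/2$.

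\begin{lemma}\label{lem:quiet}
For each $T\geq1$ there is $D=D(a,c,T)$ such that the following holds for every graph, every $\tau\leq T$ and every normalized burst. If $j$ has an outgoing edge and $a\sum_{i\to j}u_i\leq\eta$ on $[t_0,t_1]$, then $j$ is off and $au_j\leq\eta$ on $[t_0+D,t_1]$.
\end{lemma}

\begin{proof}
Let $j\to k$, and work within $[t_0,t_1]$. As long as $cu_j>1-\eta$, we have $\rho_j\leq cu_j-(1-\eta)$. We always have $\rho_k\geq cu_k+au_j-1$. Therefore
\[
\frac d{dt}\frac{u_k}{u_j}=\frac{\rho_k}{u_j}-\frac{u_k}{u_j}\,\frac{\rho_j}{u_j}\geq a-\frac1{u_j},\qquad
\frac d{dt}\log u_j=\frac{\rho_j}{u_j}-\mu\leq\delta-\frac{1-\eta}{u_j}.
\]
So $\Psi=(1-\eta)u_k/u_j-\log u_j$ increases at rate at least $(1-\eta)a-\delta=\varepsilon/2$. Meanwhile $1/(2c)\leq u_j\leq T$ and $0\leq u_k\leq T$, which confines $\Psi$ to a bounded interval depending only on $c$ and $T$. Hence $cu_j\leq1-\eta$ after a time bounded in terms of $a$, $c$ and $T$.

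Whenever $cu_j\leq1-\eta$, neuron $j$ is off and $\dot u_j\leq-u_j$, so this inequality persists. It implies $au_j<1$, and after a further time $\log(1/\eta)$ we have $au_j\leq\eta$.
\end{proof}

\subsection{Removing dominated nodes}

\begin{proof}[Proof of Theorem~\ref{thm:dom}(a)]
In a normalized burst of $G$, a proper source $j$ is eventually always off, by Lemma~\ref{lem:quiet}. So if $G$ runs away, then so does $G|_{[n]\setminus j}$, by Lemma~\ref{lem:restrict}. Conversely, since $j$ has no incoming edges, an endless burst of $G|_{[n]\setminus j}$ extends to one of $G$ by setting $x_j\equiv0$.

Repeatedly removing proper sources from an acyclic graph leaves a nonempty graph with no edges. For that graph the maximum in \eqref{eq:uniform} is attained at $|v|_1=1$, and Theorem~\ref{thm:exact} gives the threshold $\tau_\bullet$.
\end{proof}

For $m\geq2$, let $K_m^+$ consist of a bidirectional clique on $\{1,\ldots,m\}$ and a vertex $k$ that receives an edge from every clique vertex. Let $K_m^-$ be the same graph without the edge $1\to k$. In $K_m^+$, the vertex $k$ dominates all the others. The graph $K_m^-$ is domination free: its only one-way edges are $i\to k$ for $2\leq i\leq m$, and $1\to i$ while $1\not\to k$.

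\begin{lemma}\label{lem:Km}
Given $\tau>0$, both $K_m^+$ and $K_m^-$ have exponentially growing solutions for all sufficiently large $m$.
\end{lemma}

\begin{proof}
For $0<h<a(m-1)$, put $\lambda=\delta+h$ and
\[
v_1=\cdots=v_m=\frac1{a(m-1)-h},\qquad
v_k=\begin{cases}(1+a/h)\,v_1&\text{in }K_m^+,\\ v_1&\text{in }K_m^-.\end{cases}
\]
Substitution gives $(1+\lambda)v=Ev-\one$. The quantity $(c\,|v|_1-1)/\lambda$ is continuous in $h$. It is $O(1/m)$ at $h=a(m-1)/2$, and it tends to infinity as $h\to a(m-1)$. For large $m$ it therefore equals $\tau$ for some $h$. This gives a ray with full support, and Lemma~\ref{lem:ray} applies.
\end{proof}

Taking $G=K_m^+$ proves Theorem~\ref{thm:dom}(b).

\begin{proof}[Proof of Theorem~\ref{thm:dom}(c)]
Let $\beta=(c-a)/c^2$, so that $\tau\leq\beta<1/c<\min(1,\tau_\bullet)$. Choose $m$ as in Lemma~\ref{lem:Km}. Form $G$ from $K_m^-$ by adding $N>c^3m^4$ new vertices, each of which receives edges from $2,\ldots,m$ and sends an edge to $k$. The new vertices are dominated by $k$, so $\tilG=K_m^-$. Suppose for a contradiction that $G$ has a normalized burst.

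No edge enters the clique from outside. So if all clique neurons are off at some time, their coordinates obey $\dot u_i=-\mu u_i$ from then on and tend to $0$. By Lemma~\ref{lem:restrict}, the rest of the graph would then run away. It is acyclic and $\tau<\tau_\bullet$, so this contradicts part (a). Thus some clique neuron is on at every time.

Let $U=\max_{i\leq m}u_i$ and $V=\sum_{i\leq m}u_i$. For $i\leq m$ we have $(Eu)_i=aV+(c-a)u_i\leq cmU$. So the clique neurons attaining the maximum are on, and $U>1/(cm)$. Define
\[
g=\frac{aV+(c-a)U-1}U\in(0,cm],\qquad\nu=\frac{\sum_i\rho_i}S,\qquad\phi=\frac{[a(V-u_1)-1]_+}U .
\]
Then $\frac d{dt}\log U=g-\mu$ almost everywhere, and $\frac d{dt}\log S=\nu-\mu$. Choose times $t_\ell\to\infty$ such that the averages of the bounded functions $g,\nu,\phi,\mu,S$ over $[0,t_\ell]$ all converge, and denote the limits by bars. Since $\log U$ and $\log S$ are bounded, and $cS=1+\tau(\mu-1)\leq\mu$, we get
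\[
\bar g=\bar\nu=\bar\mu\in[1,cm],\qquad\bar S\leq m .
\]

Each of the $N$ new vertices has $\rho_i\geq\phi U$. Hence $\phi\leq\nu S/(NU)\leq cm\,\nu S/N$. Also $\phi\leq cm$, so $\phi\leq cm\sqrt{\nu S/N}$. By the Cauchy--Schwarz inequality,
\[
\bar\phi\leq cm\sqrt{\bar\nu\bar S/N}\leq\sqrt{c^3m^4/N}<1 .
\]
On the other hand, $u_1\leq U$ gives $g-\phi\leq c$, and so $g-\phi\leq\min(c,g)$. Using $V\leq S$ and $S>1/c$, we obtain
\begin{align*}
\tau(\mu-1)=cS-1&\geq(c-a)(S-U)+gU\\
&\geq S\min(c-a,\,g)\geq\beta\min(c,g)\geq\beta(g-\phi).
\end{align*}
Averaging yields $\tau(\bar\mu-1)\geq\beta(\bar\mu-\bar\phi)>\beta(\bar\mu-1)$. This is impossible, since $\tau\leq\beta$ and $\bar\mu\geq1$.
\end{proof}

\subsection{Graphs that tolerate slow inhibition}

The graph for Theorem~\ref{thm:slow} is a long directed cycle in which one short stretch is replaced by $M$ parallel copies. Its edges are
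\[
b_L\to b_{L-1}\to\cdots\to b_0,\qquad b_0\to p_i\to q_i\to b_L\quad(i=1,\ldots,M).
\]
It is strongly connected. It is also domination free, because every vertex has an in-neighbor, and $i\to j\to k$ always implies $i\not\to k$.

The idea is that the long path forces the neurons $p_i$ to be off most of the time, which makes them synchronize. Once synchronized, they recruit too much inhibition to pass the activity on.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We may assume $T\geq1$. Put $h=\eta/(4acT)$ and $\gamma=h\eta/(2a)$. Take $D$ from Lemma~\ref{lem:quiet}, enlarged so that $D\geq h$. Choose $M$, and then $L$, so large that
\begin{equation}\label{eq:ML}
\frac{M\eta^2}{2a^2T}\geq2cT+1,\qquad\frac\gamma D\sum_{\ell=0}^{L-1}\frac1{\ell+2}>cT(c+aM).
\end{equation}
Suppose there is a normalized burst for some $\tau\leq T$. Every vertex $j\neq b_L$ has in-degree $1$, so $\rho_j\leq2cT$ by \eqref{eq:bounds}. Also $S\leq cS=1+\tau(\mu-1)\leq T\mu$.

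\smallskip
{\em Step 1: the mean of $S$ is bounded independently of $L$.}
Let $U=\max_iu_i\geq1/(cn)$. The row sums of $E$ are at most $c+aM$, so $\frac d{dt}\log U\leq c+aM-\mu$ almost everywhere. Integrating and using $S\leq T\mu$ gives
\begin{equation}\label{eq:mass}
\limsup_{t\to\infty}\frac1t\int_0^tS\leq T(c+aM).
\end{equation}

{\em Step 2: the neurons $p_i$ are rarely on.}
Let $P$ be the set of times $t\geq(L+1)D$ at which some $p_i$ is on. Fix $t\in P$ and $0\leq\ell<L$. We claim that $au_{b_\ell}(t')>\eta$ for some $t'\in[t-(\ell+1)D,t]$. If not, $\ell$ applications of Lemma~\ref{lem:quiet} along the path give $au_{b_0}\leq\eta$ on $[t-D,t]$. One more application shows that every $p_i$ is off at time $t$, which proves the claim.

Since $\dot u_{b_\ell}\leq2cT$, we have $u_{b_\ell}\geq\eta/(2a)$ on $[t'-h,t']$. Therefore
\[
\int_{t-(\ell+2)D}^{t}u_{b_\ell}\geq\gamma\qquad\text{for all } t\in P .
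\]
Integrating over $t\in P\cap[0,R]$ and exchanging the order of integration gives
\[
\gamma\,\big|P\cap[0,R]\big|\leq(\ell+2)D\int_0^Ru_{b_\ell}.
\]
Divide by $(\ell+2)DR$ and sum over $\ell$. By \eqref{eq:ML} and \eqref{eq:mass}, we conclude that
\[
\limsup_{R\to\infty}\frac{|P\cap[0,R]|}R<\frac1c .
\]

{\em Step 3: the neurons $p_i$ synchronize.}
Let $\Delta=u_{p_i}-u_{p_j}$. These two neurons have the same in-neighbor, so $|\rho_{p_i}-\rho_{p_j}|\leq c|\Delta|\,\one_P$ for $t\geq(L+1)D$. From that time on, $\frac d{dt}|\Delta|\leq(c\one_P-1)|\Delta|$ almost everywhere. By Step~2, $\Delta\to0$.

\smallskip
{\em Step 4: the burst ends.}
Eventually all the $u_{p_i}$ are within $\eta/(2a)$ of each other. If $u_{p_i}\geq\eta/a$ at such a time, then $\mu\geq S/T\geq M\eta/(2aT)$, and \eqref{eq:ML} gives
\[
\dot u_{p_i}\leq2cT-\frac{M\eta^2}{2a^2T}\leq-1 .
\]
So $au_{p_i}\leq\eta$ for all $i$ and all large $t$. By Lemma~\ref{lem:quiet}, every $q_i$ is eventually always off, and thus $\sum_iu_{q_i}\to0$. The lemma now applies in turn to $b_L,b_{L-1},\ldots,b_0$, and finally to the $p_i$. All neurons are eventually off, a contradiction.
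\end{proof}

\end{document}
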